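\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cond}{Cond}

\begin{document}
\begin{frontmatter}
\title{Sharp conditioning of a direct PinT algorithm with extra shifted systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Central differences with a final BDF2 step give a time discretization matrix whose
diagonalization splits a linear evolution problem with $n$ time steps into $n$
independent shifted systems. Zhong, Zhao and Shu gave the bound
$\Cond_2(V)=\mathcal O(n^3)$ for its eigenvector matrix. We determine the best
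conditioning that is possible when $n+r$ independent shifted systems are allowed.
The matrices $V$ and $V^{-1}$ are replaced by rectangular matrices $X$ and $Y$ that
reproduce the discrete solution of the scalar test equation to accuracy $\eps$,
uniformly over the stable half-plane. For large $n$, every $r\ge0$ and every
$\eps\le n^{-4}$, the least value of $\|X\|_2\|Y\|_2$ is of exact order
$(N/\ln N)^3$, where $N=2+n/(1+r/\ln(1/\eps))$. When $\eps$ is a fixed power of $n$,
a total of $n+o(n)$ systems therefore suffices to reduce the nearly cubic growth to
polylogarithmic growth. With a final backward Euler step the same result holds with
exponent $2$. For the original matrix $V$ we obtain
$\Cond_2(V)\sim c\,(n/\ln n)^3$ and identify $c$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Parallel-in-time (PinT) algorithms compute many time levels of an evolution problem
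simultaneously; see \cite{GWZ} for a survey. We study the direct approach of Maday and
R{\o}nquist \cite{MR}. Discretizing
\[
u'(t)+Au(t)=f(t),\qquad u(0)=u_0\in\mathbb R^m,\qquad 0<t\le T,
\]
with $n$ time steps leads to an all-at-once system
\begin{equation}\label{aao}
(B\otimes I_x+I_t\otimes A)\boldsymbol u=\boldsymbol b .
\end{equation}
If $B$ has an invertible eigenvector matrix $V$, one transforms $\boldsymbol b$ by
$V^{-1}$, solves $n$ independent systems with shifted copies of $A$, and transforms
back by $V$. The transforms can magnify errors by the factor $\Cond_2(V)$, and this
limits the number of time steps that can be treated together.

For geometric step sizes $\Cond_2(V)$ grows so quickly that only a few dozen steps
are usable \cite{GHRR}. Liu, Wang, Wu and Zhou \cite{LWWZ} instead took uniform central
differences with a final backward Euler step, a scheme of Axelsson and Verwer
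\cite{AV}, and proved $\Cond_2(V)=\mathcal O(n^2)$. Zhong, Zhao and Shu \cite{ZZS}
took a final BDF2 step, which goes back to Fox \cite{Fox}, and gave the bound
$\Cond_2(V)=\mathcal O(n^3)$. We treat both schemes together. Fix an integer $q\ge2$,
let $\Delta t=T/n$, and define $B=\cB/\Delta t$ by
\begin{equation}\label{defB}
(\cB u)_k=\tfrac12(u_{k+1}-u_{k-1})\quad(1\le k\le n),\qquad
u_0=0,\qquad \nabla^q u_{n+1}=0,
\end{equation}
where $\nabla u_k=u_k-u_{k-1}$ and the last condition eliminates $u_{n+1}$. The case
$q=2$ is the matrix of \cite{LWWZ}. The case $q=3$ has last row
$(0,\dots,0,\frac12,-2,\frac32)$ and is the matrix of \cite{ZZS}.

The algorithm does not require the number of shifted systems to equal $n$. We allow
$M=n+r$ of them, still solved in a single parallel step, and replace $V$ and $V^{-1}$
by an $n\times M$ matrix $X$ and an $M\times n$ matrix $Y$. Let $\kappa(n,r,\eps)$ be
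the least value of $\|X\|_2\|Y\|_2$ for which $(\cB+zI)^{-1}$ is reproduced within
$\eps$ for all $\re z\ge0$; Section~\ref{sec2} gives the precise definition.

Extra shifts have been used before for time-stepping schemes, whose matrices are
block lower triangular and Toeplitz. Betcke, Salles and \'Smigaj \cite{BSS} use more
frequencies than time steps in convolution quadrature, and Kressner, Massei and Zhu
\cite{KMZ} interpolate between several $\alpha$-circulant solves. In these Fourier
constructions, $M$ nodes on a circle of radius $\varrho<1$ give an aliasing error of
about $\varrho^M$ and a condition number of about $\varrho^{-n}$. The latter is then
about $\eps^{-n/M}$, which is a positive power of $n$ when $M=\mathcal O(n)$ and $\eps$
is a negative power of $n$. Quadrature of contour integrals is another classical source
of independent shifted systems \cite{SST}, and Davies \cite{Dav} studied the exchange
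of accuracy for conditioning in square diagonalizations. Our construction keeps the
better conditioned eigenvalues of $\cB$ as shifts and uses quadrature only for a group
of eigenvalues near the origin.

This paper makes the following contributions. Throughout, $q$ is fixed and $n$ is
sufficiently large.

(I) For all $r\ge0$ and $0<\eps\le n^{-q-1}$ we prove matching upper and lower bounds
(Theorem~\ref{main}):
\[
\kappa(n,r,\eps)\asymp\Big(\frac{N}{\ln N}\Big)^q,\qquad
N=2+\frac{n}{1+r/\ln(1/\eps)} .
\]
The lower bound covers every choice of $X$, $Y$ and shifts in the open right
half-plane. Table~\ref{tab} lists special cases for the matrix of \cite{ZZS}.

(II) The same $X$, $Y$ and shifts serve linear systems of any order in time, provided
that their matrix polynomial is nonsingular in the open right half-plane. The error
bound is \eqref{strong}.

(III) For the matrix $V$ of \cite{ZZS} we prove
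$\Cond_2(V)=(\frac{64}{27}c_*+o(1))(n/\ln n)^3$, where $c_*$ is the norm of an explicit
integral operator (Theorem~\ref{condV}).

\begin{table}[h]
\centering
\caption{Optimal conditioning for $q=3$ and $\eps=n^{-\gamma}$, with $\gamma\ge4$ and
$0<\theta<1$ fixed.}\label{tab}
\begin{tabular}{lccccc}
\toprule
order of $r$ & at most $\ln n$ & $n^\theta$ & $n/\ln n$ & $n$ & $n\ln n$\\
\midrule
order of $\kappa$ & $\big(\frac{n}{\ln n}\big)^3$ & $n^{3-3\theta}$ &
$\big(\frac{\ln^2n}{\ln\ln n}\big)^3$ & $\big(\frac{\ln n}{\ln\ln n}\big)^3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec2} describes the algorithm. Section~\ref{sec3} derives the spectral
decomposition of $\cB$ and proves (III). Section~\ref{sec4} proves (I) and (II), and
Section~\ref{sec5} concludes. All norms are $2$-norms and $\ii=\sqrt{-1}$. Unless stated
otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only
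on $q$.

\section{The PinT algorithm with extra shifts}\label{sec2}

We show in Section~\ref{sec3} that $\cB$ has distinct eigenvalues $\lambda_j$ with
$\re\lambda_j>0$. We denote its spectral projectors by $P_j$.

\subsection{First-order problems}

Let $X\in\mathbb C^{n\times M}$, $Y\in\mathbb C^{M\times n}$ and
$D=\diag(\mu_1,\dots,\mu_M)$ with $\re\mu_i>0$. We approximate the solution of
\eqref{aao} by
\begin{equation}\label{alg}
\begin{cases}
\boldsymbol g=(Y\otimes I_x)\boldsymbol b, & \text{step-(a)};\\
y_i=F(\mu_i)g_i,\quad i=1,\dots,M, & \text{step-(b)};\\
\tilde{\boldsymbol u}=(X\otimes I_x)\boldsymbol y, & \text{step-(c)},
\end{cases}
\end{equation}
where $F(\lambda)=(\lambda I_x/\Delta t+A)^{-1}$. We call $(X,D,Y)$ an
\emph{$\eps$-diagonalization} of $\cB$ with $M$ shifts if
\begin{equation}\label{weak}
\|(\cB+zI)^{-1}-X(D+zI)^{-1}Y\|\le\eps\qquad\text{for all }\re z\ge0 .
\end{equation}
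This asks that \eqref{alg} be accurate for the scalar test equation. For an integer
$r\ge0$ we set
\[
\kappa(n,r,\eps)=\inf\{\|X\|\|Y\| : (X,D,Y)\text{ is an $\eps$-diagonalization with }
M\le n+r\}.
\]
The exact diagonalization has $M=n$ and $\|X\|\|Y\|=\Cond_2(V)$. In general
$\|X\|\|Y\|$ has the same meaning as $\Cond_2(V)$: relative errors of size $\delta$ in
the vectors $y_i$ change $\tilde{\boldsymbol u}$ by at most
$\delta\|X\|\|Y\|\max_i\|F(\mu_i)\|\,\|\boldsymbol b\|$.

\subsection{Higher-order problems}

Consider $\sum_{k=0}^dA_ku^{(k)}=f$ with $A_d=I_x$. Reduction to first order,
discretization and elimination of the derivatives give the all-at-once matrix
$\sum_kB^k\otimes A_k$. Its inverse is $\sum_jP_j\otimes F(\lambda_j)$, where now
$F(\lambda)=(\sum_k(\lambda/\Delta t)^kA_k)^{-1}$, and \eqref{alg} applies with this
$F$. The triples that we construct satisfy
\begin{equation}\label{strong}
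\Big\|\sum_jP_j\otimes F(\lambda_j)-\sum_{i=1}^M(Xe_ie_i^\top Y)\otimes F(\mu_i)\Big\|
\le\frac{\eps}{n}\sup_{\re\lambda\ge1/n}\|F(\lambda)\|
\end{equation}
for every matrix function $F$ holomorphic in $\re\lambda>0$. The choice
$F(\lambda)=1/(\lambda+z)$ shows that \eqref{strong} implies \eqref{weak}. For
\eqref{aao} with $A+A^*$ positive semidefinite, \eqref{strong} gives
$\|\boldsymbol u-\tilde{\boldsymbol u}\|\le\eps\Delta t\|\boldsymbol b\|$.

\section{The spectral decomposition of $\cB$}\label{sec3}

The eigenvectors and the characteristic equation below are, for $q=2,3$, those of
\cite{LWWZ,ZZS} in another variable. We do not use the estimates of \cite{ZZS}, which
take the location of the roots from the initial guesses of a Newton iteration.

The map $\lambda=\sinh s$ is a conformal bijection from the half-strip
$S=\{s=\sigma+\ii\phi:\sigma>0,\ |\phi|<\pi/2\}$ onto $\re\lambda>0$. On $S$,
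\begin{equation}\label{tanh}
\tanh\frac s2=\frac{\sinh\sigma+\ii\sin\phi}{\cosh\sigma+\cos\phi},\qquad
\Big|\tanh\frac s2\Big|^2=\frac{\cosh\sigma-\cos\phi}{\cosh\sigma+\cos\phi}<1,
\end{equation}
and $|\tanh(s/2)|\asymp|s|$ when $\sigma\le1$. With $\nu=n+1-q/2$ and the principal
logarithm, put
\[
h(s)=\nu s+\frac q2\log\tanh\frac s2,\qquad \Theta(s)=(-1)^{n+1}e^{2h(s)},\qquad
G(s)=(-1)^{n+1}e^{-\nu s}\Big(2\cosh\frac s2\Big)^q .
\]
Since $h'=\nu+q/(2\sinh s)$ and $S$ is convex,
\begin{equation}\label{hprime}
\re h'(s)>\nu,\qquad |h(s)-h(s')|\ge\nu|s-s'|\qquad(s,s'\in S).
\end{equation}
The sequence $v_k(s)=e^{ks}-(-1)^ke^{-ks}$ satisfies $v_0=0$, $v_1=2\cosh s$ and
$v_{k+1}-v_{k-1}=2\lambda v_k$. Hence $v=(v_1,\dots,v_n)^\top$ satisfies
\begin{equation}\label{chi}
\begin{gathered}
(\lambda I-\cB)v(s)=\tfrac12\chi(s)e_n,\qquad\text{where}\\
\chi=\nabla^qv_{n+1}
=e^{\nu s}\Big(2\sinh\frac s2\Big)^q+(-1)^ne^{-\nu s}\Big(2\cosh\frac s2\Big)^q
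=G\,(\Theta-1).
\end{gathered}
\end{equation}

\begin{theorem}\label{eig}
For each $j\in\mathcal J=\{-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2\}$ there is a
unique $s_j=\sigma_j+\ii\phi_j\in S$ with $h(s_j)=\ii\pi j$. These points are all the
zeros of $\Theta-1$ in $S$, and $\lambda_j=\sinh s_j$ are the $n$ distinct eigenvalues
of $\cB$. Moreover $\sigma_j\le1$ and
\begin{equation}\label{loc}
|\nu\phi_j-\pi j|<\frac{q\pi}4,\qquad e^{2n\sigma_j}\asymp|s_j|^{-q},\qquad
e^{2n\sigma_j}\le C\Big(\frac n{\ln n}\Big)^q,\qquad |\cosh s_j|\ge\frac cn .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\phi$. By \eqref{tanh} and \eqref{hprime}, $\re h(\sigma+\ii\phi)$ increases
strictly in $\sigma$ from a negative value, or $-\infty$, to $+\infty$. It therefore has
one zero $\sigma(\phi)$, which depends continuously on $\phi$. By \eqref{tanh},
$\nu\sigma(\phi)\le\frac q4\ln\frac{1+\cos\phi}{1-\cos\phi}\to0$ as $\phi\to\pm\pi/2$.
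Thus $h$ tends along this curve to $h(\pm\ii\pi/2)=\pm\ii\pi(n+1)/2$, and it takes each
value $\ii\pi j$. Uniqueness follows from \eqref{hprime}. We have $\Theta(s_j)=1$. By
\eqref{chi}, different zeros of $\Theta-1$ in $S$ give different eigenvalues, so there
are no further zeros.

The first estimate follows from $|\arg\tanh(s/2)|<\pi/2$. The real part of
$h(s_j)=\ii\pi j$ reads
\begin{equation}\label{modulus}
e^{2\nu\sigma_j}=|\tanh(s_j/2)|^{-q}.
\end{equation}
As $|\tanh(s/2)|\ge\tanh(\sigma/2)$, this gives $\sigma_j\le1$ and then the second
estimate. If $\sigma_j\le\ln n/(2n)$, then $e^{2n\sigma_j}\le n$. Otherwise
$|s_j|\ge\ln n/(2n)$. In both cases the third estimate holds.

The last estimate follows from $|\cosh s|^2=\sinh^2\sigma+\cos^2\phi$ if
$|\phi_j|\le1$. If $\pm\phi_j>1$, then $|h'|\le Cn$ on the segment from $s_j$ to
$\pm\ii\pi/2$, and $h$ changes by at least $\pi$ along it. Hence
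$|\cosh s_j|\ge c|s_j\mp\ii\pi/2|\ge c/n$.
\end{proof}

\begin{lemma}\label{proj}
There is a holomorphic function $w:S\to\mathbb C^n$ with $w_k=(-1)^{k-1}v_k$ for
$k\le n-q$, with $|w_k(s)|\le Ce^{n\sigma}$ for all $k$ when $\sigma\le1$, and with
\begin{equation}\label{Pj}
P_j=\frac{v(s_j)w(s_j)^\top}{2h'(s_j)},\qquad j\in\mathcal J .
\end{equation}
\end{lemma}

\begin{proof}
Write $P_j=v(s_j)y^\top/(2h'(s_j))$, where $y$ is a left eigenvector. The sequence
$\tilde v_k=e^{ks}-\Theta(s)(-1)^ke^{-ks}$ obeys the same recurrence as $v_k$, with
$\tilde v_0=1-\Theta$ and $\nabla^q\tilde v_{n+1}=0$. Together with \eqref{chi} this gives
\[
(\lambda I-\cB)^{-1}e_1=\frac{2\tilde v}{\Theta-1},\qquad
(\lambda I-\cB)^{-1}e_n=\frac{2v}{G(\Theta-1)} .
\]
We take residues at $\lambda_j$, using $\Theta'(s_j)=2h'(s_j)$ and
$d\lambda=\cosh s\,ds$, and obtain $y_1=2\cosh s_j$ and $y_n=2\cosh s_j/G(s_j)$.

With $y_0=y_{n+1}=0$, the equation $y^\top\cB=\lambda_jy^\top$ reads
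$y_{k-1}-y_{k+1}+\alpha_ky_n=2\lambda_jy_k$. Here $\alpha_k=0$ for $k\le n-q$ and
$\alpha_{n+1-i}=(-1)^{i+1}\binom qi$ for $1\le i\le q$. Solving forward gives
$y_k=(-1)^{k-1}v_k(s_j)$ for $k\le n-q$. Solving backward gives
$y_{n-i}=p_i(\lambda_j)y_n$ for $0\le i<q$, with polynomials $p_i$ independent of $n$
and $j$. We define $w_{n-i}(s)=2p_i(\sinh s)\cosh s/G(s)$. The bound on $w$ follows from
$|2\cosh(s/2)|^2\ge2$ on $S$.
\end{proof}

Given nodes $\zeta_i\in S$ with $\re\zeta_i\le1$ and complex weights $\omega_i\ne0$, we
define a triple $(X,D,Y)$ by
\begin{equation}\label{XY}
Xe_i=|\omega_i|^{1/2}v(\zeta_i),\qquad \mu_i=\sinh\zeta_i,\qquad
e_i^\top Y=\omega_i|\omega_i|^{-1/2}w(\zeta_i)^\top .
\end{equation}
By \eqref{Pj}, the nodes $s_j$ with the weights $1/(2h'(s_j))$ diagonalize $\cB$ exactly.

\begin{lemma}\label{carl}
Let $\fm$ be the measure with mass $|\omega_i|e^{2n\re\zeta_i}$ at $\zeta_i$. Suppose that
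\begin{equation}\label{box}
\fm(\{\sigma\le t,\ |\phi-\phi_0|\le t\})\le\Lambda t
\qquad\text{for all }\phi_0\in\mathbb R,\ t\ge1/n .
\end{equation}
Then $\|X\|^2\le C\Lambda$ and $\|Y\|^2\le C\Lambda$. If the nodes are distinct members
of $\{s_j\}$, then \eqref{box} holds with $\Lambda=Cn\max_i|\omega_i|e^{2n\re\zeta_i}$.
\end{lemma}

\begin{proof}
We use Carleson's embedding theorem \cite{Car}, \cite[Ch.~II]{Gar}: if a positive measure
$\fm'$ on the unit disc gives mass at most $\Lambda't$ to every box
$\{\varrho e^{\ii\theta}:1-t\le\varrho<1,\ |\theta-\theta_0|\le t\}$, $0<t\le1$, then
$\int|\sum_ka_kz^k|^2d\fm'\le C\Lambda'\sum_k|a_k|^2$ with an absolute constant $C$.

Let $\fm'$ be the image of $\fm$ under $z=e^{-s-1/n}$. It gives no mass to boxes with
$t<1/(2n)$, and its total mass is at most $2\Lambda$. By \eqref{box} we may thus take
$\Lambda'=C\Lambda$, and so
\[
\int\Big|\sum_{k=0}^{2n}a_ke^{-ks}\Big|^2d\fm\le C\Lambda\sum_{k=0}^{2n}|a_k|^2e^{2k/n}
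\le C\Lambda\sum_{k=0}^{2n}|a_k|^2 .
\]
For $x\in\mathbb C^n$, the function $e^{-ns}x^\top v(s)$ is such a sum, with
$\sum|a_k|^2=2\|x\|^2$. Hence $\|X^\top x\|^2\le C\Lambda\|x\|^2$. The first $n-q$
columns of $Y$ are treated in the same way. By Lemma~\ref{proj}, each of the other $q$
columns has squared norm at most $C\fm(S)\le C\Lambda$. The last assertion holds because,
by \eqref{loc}, an interval of length $2t\ge2/n$ contains at most $Cnt$ of the $\phi_j$.
\end{proof}

We can now find the asymptotic value of the condition number considered in \cite{ZZS}.

\begin{theorem}\label{condV}
Let $q=3$, and let $V$ be the eigenvector matrix of $\cB$ whose columns have first entry
$1$. Let $c_*>0$ be the norm of the integral operator on $L^2(\mathbb R)$ with kernel
\[
\mathcal K(\xi,\xi')=\frac{(1+\xi^2)^{-3/4}(1+\xi'^2)^{-3/4}}{2\pi\,(2+\ii(\xi'-\xi))}.
\]
Then $\Cond_2(V)=(\frac{64}{27}c_*+o(1))(n/\ln n)^3$ as $n\to\infty$.
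\end{theorem}

\begin{proof}
The columns of $V$ are $v(s_j)/(2\cosh s_j)$. By \eqref{Pj}, the rows of $V^{-1}$ are
$\cosh s_j\,w(s_j)^\top/h'(s_j)$. Put $L=\frac32\ln n$, $Z=(2n/L)^3$ and $\xi_j=\pi j/L$.
Fix $\Xi\ge1$ and call $j$ central if $|\xi_j|\le\Xi$.

\textbf{Step 1}: central indices. In this step the error terms may depend on $\Xi$. By
\eqref{loc}, $|s_j|=\mathcal O(L/n)$, and hence $n\sigma_j=L+\mathcal O(\ln L)$. With
\eqref{modulus} we obtain, uniformly in $j$,
\[
ns_j=L(1+\ii\xi_j+o(1)),\qquad e^{2n\sigma_j}=(1+o(1))Z(1+\xi_j^2)^{-3/2},
\]
as well as $\cosh s_j\to1$ and $h'(s_j)/n\to1$. Let $W$ have the entries
$e^{ks_j}e^{-\ii n\phi_j}$, with $1\le k\le n$ and $j$ central. Summing a geometric
series gives
\[
(W^*W)_{ij}=(1+o(1))\frac{e^{n(\sigma_i+\sigma_j)}}{\bar s_i+s_j}
=2nZ\,\frac\pi L\,\big(\mathcal K(\xi_i,\xi_j)+o(1)\big).
\]
The $\mathcal O(L)$ points $\xi_j$ form a grid of spacing $\pi/L$, and $\mathcal K$ is
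continuous. Therefore $\|W\|^2=2nZ(c_\Xi+o(1))$, where $c_\Xi$ is the norm of the
operator with kernel $\mathcal K$ on $L^2(-\Xi,\Xi)$.

Up to unimodular factors in the rows and columns, the matrices with central columns
$v(s_j)$ and $w(s_j)$ differ from $W$ by matrices of squared Frobenius norm
$\mathcal O(L(n+Z))=o(nZ)$. Thus the central parts of $V$ and $V^{-1}$ have squared
norms $\frac12nZ(c_\Xi+o(1))$ and $2n^{-1}Z(c_\Xi+o(1))$, respectively.

\textbf{Step 2}: the other indices. Here \eqref{loc} gives $e^{2n\sigma_j}\le C\Xi^{-3}Z$.
Distinguishing $|\phi_j|\le1$ from $|\phi_j|>1$, we also get
$e^{2n\sigma_j}|\cosh s_j|^{-2}\le C(\Xi^{-3}Z+n^2)$. By Lemma~\ref{carl}, the remaining
parts of $V$ and $V^{-1}$ have squared norms at most $Cn(\Xi^{-3}Z+n^2)$ and
$Cn^{-1}\Xi^{-3}Z$, with $C$ independent of $\Xi$.

\textbf{Step 3}: the limit. We have $n^2=o(Z)$, and $c_\Xi\to c_*$ because $\mathcal K$
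is square integrable. Letting $n\to\infty$ and then $\Xi\to\infty$ gives
$\Cond_2(V)/Z\to c_*$. Finally, $Z=\frac{64}{27}(n/\ln n)^3$.
\end{proof}

\section{The optimal conditioning with extra shifts}\label{sec4}

By \eqref{loc}, the factor $e^{2n\sigma_j}$ in Lemma~\ref{carl} is large only for
eigenvalues near the origin. We first replace those within a distance of order $a$ by
quadrature nodes. We then show that no other choice of shifts does essentially better.

\subsection{Construction of the shifts}

\begin{theorem}\label{upper}
There are constants $a_0>0$ and $C_1$ with the following property. Let $0<a\le a_0$,
$\ell=\ln(1/a)$, $na\ge q\ell$ and $0<\eps\le1/n$. Then some triple $(X,D,Y)$ with
$\re\mu_i>0$ satisfies \eqref{strong} and
\[
M\le n+C_1\frac{na}{\ell}\ln\frac1\eps,\qquad \|X\|\|Y\|\le Ca^{-q}.
\]
\end{theorem}

\begin{proof}
We take $a_0\le e^{-16}$ small enough for the estimates below. Note that $a\ge1/n$.

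\textbf{Step 1}: the contour. Let $\tau=\ell/(4n)\le a/8$. Choose
$\phi_*\in[2qa,2qa+\pi/\nu]$ such that $(n+1)\pi+2\nu\phi_*+q\pi/2\equiv\pi\pmod{2\pi}$,
and let $Q=\{\tau\le\sigma\le a,\ |\phi|\le\phi_*\}$. On $Q$ we have $|s|\le Ca$ and
$|\Theta|\asymp e^{2n\sigma}|s|^q$. We claim that
\begin{equation}\label{onQ}
\frac{e^{2n\sigma}}{|\Theta(s)-1|}\le Ca^{-q}\qquad\text{on }\partial Q .
\end{equation}
On the left side, $e^{2n\sigma}=a^{-1/2}$ and $|\Theta|\le Ca^{q-1/2}\le\frac12$, so the
claim holds. On the right side, $|\Theta|\ge ce^{2na}a^q\ge ca^{-q}\ge2$. On the top
side, \eqref{tanh} and the choice of $\phi_*$ give
\[
|\arg(-\Theta)|=q\arctan\frac{\sinh\sigma}{\sin\phi_*}\le\frac{q\sinh a}{\sin(2qa)}\le1,
\]
so $\re\Theta<0$. The bottom side is its complex conjugate. On these three sides we thus
have $|\Theta-1|\ge|\Theta|/2$ and $|s|\ge a$, which proves \eqref{onQ}.

Put $\Phi(s)=v(s)w(s)^\top\otimes F(\sinh s)$. By \eqref{Pj} and the residue theorem,
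\begin{equation}\label{contour}
\sum_{s_j\in Q}P_j\otimes F(\lambda_j)=\int_{\partial Q}\Phi\,d\omega,\qquad
d\omega=\frac{ds}{2\pi\ii\,(\Theta(s)-1)} .
\end{equation}

\textbf{Step 2}: the nodes. Divide the sides of $Q$ into at most $Cna/\ell$ segments of
length at most $\tau/4$, called panels. Let $d\fm_0=e^{2n\sigma}|d\omega|$. By
\eqref{onQ}, each panel $\Gamma$ has $\fm_0(\Gamma)\le Ca^{-q}|\Gamma|$. On $\Gamma$ we
can write $d\omega=\vartheta\,d\fm_0$ with $\vartheta$ continuous and
$|\vartheta|=e^{-2n\sigma}$.

We discretize as in Tchakaloff's theorem \cite{Tch}. Fix an integer $p\ge1$. The
$\fm_0$-average over $\Gamma$ of the map
$s\mapsto(\vartheta(s)s^k)_{0\le k<p}\in\mathbb R^{2p}$ lies in the convex hull of its
compact image. By Carath\'eodory's theorem, it is a convex combination of the values at
no more than $2p+1$ points $\zeta_i\in\Gamma$. If $t_i>0$ are the coefficients, put
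$\omega_i=t_i\fm_0(\Gamma)\vartheta(\zeta_i)$. Then
\begin{equation}\label{mom}
\sum_i\omega_i\zeta_i^k=\int_\Gamma s^k\,d\omega\quad(0\le k<p),\qquad
\sum_i|\omega_i|e^{2n\re\zeta_i}=\fm_0(\Gamma).
\end{equation}
We collect these nodes and weights from all panels, add the nodes $s_j\notin Q$ with the
weights $1/(2h'(s_j))$, and define $(X,D,Y)$ by \eqref{XY}.

\textbf{Step 3}: accuracy. Let $F_*=\sup_{\re\lambda\ge1/n}\|F(\lambda)\|$. The disc of
radius $\tau/2$ about the midpoint of a panel $\Gamma$ lies in $S$. On this disc
$\re\sinh s\ge\tau/4\ge1/n$, so $\|\Phi(s)\|\le Cne^{2n\sigma}F_*$. The real parts of
two points of the disc differ by at most $\tau$, and $e^{2n\tau}=a^{-1/2}\le n$. By
Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $p-1$ at the midpoint has
error at most $C4^{-p}n^2e^{2n\sigma}F_*$ at each $s\in\Gamma$.

By \eqref{mom}, this polynomial is integrated exactly, and the quadrature error on
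$\Gamma$ is at most $C4^{-p}n^2F_*\fm_0(\Gamma)$. The terms with $s_j\notin Q$ are
reproduced exactly. By \eqref{contour}, the left side of \eqref{strong} is therefore at
most $C4^{-p}n^{q+2}F_*$. Since $\eps\le1/n$, some $p\le C\ln(1/\eps)$ gives
\eqref{strong}. The bound on $M$ follows.

\textbf{Step 4}: conditioning. If $s_j\notin Q$, then $\sigma_j<\tau$ or $|s_j|\ge a$.
In both cases $e^{2n\sigma_j}\le Ca^{-q}$. As $|h'(s_j)|>\nu$, these nodes satisfy
\eqref{box} with $\Lambda=Ca^{-q}$. A box in \eqref{box} meets $\partial Q$ only if
$t\ge\tau$, and then the panels that it meets have total length at most $10t$. By
\eqref{mom}, the panel nodes also satisfy \eqref{box} with $\Lambda=Ca^{-q}$.
Lemma~\ref{carl} completes the proof.
\end{proof}

\subsection{Estimates for arbitrary shifts}

A Blaschke product will mean a finite product of factors
$(\lambda-\alpha)/(\lambda+\bar\alpha)$ with $\re\alpha>0$. It has modulus $1$ on the
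imaginary axis and at infinity, and modulus at most $1$ in the right half-plane. Let
$b_{\cB}$ and $b_D$ be the products with zeros $\lambda_j$ and $\mu_i$, counted with
multiplicity. The next lemma shows that, up to a small error, $n$ of the zeros of $b_D$
are used up by the eigenvalues.

\begin{lemma}\label{factor}
Let $(X,D,Y)$ be an $\eps$-diagonalization with $M\le n+r$ and $\eps\le1/n$. Put
$E(\lambda)=(\lambda I-\cB)^{-1}-X(\lambda I-D)^{-1}Y$. There is a Blaschke product
$\beta$ with at most $r$ zeros such that, for $\lambda=\sinh s$ with $s\in S$,
\begin{equation}\label{three}
\|b_{\cB}b_DE\|\le\eps,\qquad |b_D|\ge\tfrac12|b_{\cB}\beta|-C\eps,\qquad
|b_{\cB}|\ge\tfrac12e^{-2\nu\sigma}|\Theta(s)-1| .
\end{equation}
\end{lemma}

\begin{proof}
The rational function $b_{\cB}b_DE$ is holomorphic in the closed right half-plane and
vanishes at infinity. The first inequality follows from \eqref{weak} and the maximum
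principle.

Let $J=\diag((-1)^k)$. The matrices $-J\cB J$ and $\cB$ differ only in the last row, so
$-J\cB J=\cB+e_n\boldsymbol d^\top$ with $\|\boldsymbol d\|\le C$. Since $\cB$ is real,
the eigenvalues of $-J\cB J$ are the numbers $-\bar\lambda_j$. Hence
\[
\frac1{b_{\cB}(\lambda)}=\frac{\det(\lambda I-\cB-e_n\boldsymbol d^\top)}{\det(\lambda I-\cB)}
=1-\boldsymbol d^\top(\lambda I-\cB)^{-1}e_n .
\]
The function $g=b_D\,(1-\boldsymbol d^\top X(\lambda I-D)^{-1}Ye_n)$ is holomorphic in
the closed right half-plane, including infinity. There it satisfies
\[
|b_{\cB}g-b_D|=|b_{\cB}b_D\,\boldsymbol d^\top Ee_n|\le C\eps\le\tfrac12 .
\]
By Rouch\'e's theorem, $b_{\cB}g$ has $M$ zeros in the half-plane, so $g$ has $M-n\le r$
zeros. Let $\beta$ be their Blaschke product. On the imaginary axis $|g|\ge\frac12$, so
the maximum principle for $\beta/g$ gives $|g|\ge|\beta|/2$ throughout. This proves the
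second inequality.

By the recurrence for $v_k$, the quotient $\chi(s)/\cosh s$ is a polynomial of degree $n$
in $\lambda$. Its zeros are the $\lambda_j$, so $|b_{\cB}|=|\chi(s)/\chi(-s)|$. By
\eqref{tanh} and \eqref{chi}, $|\chi(-s)|\le2e^{2\nu\sigma}|G(s)|$. This proves the third
inequality.
\end{proof}

We also need circles on which $\beta$ is not too small. They are found by averaging over
radii, in the spirit of Cartan's minimum modulus lemma.

\begin{lemma}\label{circles}
Let $\mathcal I\subset\mathcal J$. Suppose that $|\lambda_j-\lambda_k|\ge4\rho|j-k|$ for
$j,k\in\mathcal I$, and that the discs $|\lambda-\lambda_j|\le\rho$, $j\in\mathcal I$,
lie in $0<\re\lambda\le H$. For every Blaschke product $\beta$ with at most $r$ zeros
there are radii $t_j\in[\rho/2,\rho]$ such that
\[
\sum_{j\in\mathcal I}\ \max_{|\lambda-\lambda_j|=t_j}\ln\frac1{|\beta(\lambda)|}
\le\frac{CrH}{\rho}.
\]
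\end{lemma}

\begin{proof}
It suffices to prove the bound with each term averaged over $t_j\in[\rho/2,\rho]$. By
subadditivity of the maximum we may assume that $\beta$ has one zero $\alpha$. Then
\[
\ln\frac1{|\beta(\lambda)|}
=\frac12\ln\Big(1+\frac{4\re\lambda\,\re\alpha}{|\lambda-\alpha|^2}\Big)
\le\ln\Big(1+\frac{2\re\lambda}{|\lambda-\alpha|}\Big).
\]
Let $d=|\lambda_{j_0}-\alpha|$ be the least of the distances $|\lambda_j-\alpha|$. Then
$\re\alpha\le H+d$. If $k=|j-j_0|\ge1$, then $|\lambda_j-\alpha|\ge\max\{d,2\rho k\}$,
and $|\lambda-\alpha|\ge|\lambda_j-\alpha|/2$ on the $j$th disc. On that disc, therefore,
\[
2\ln\frac1{|\beta|}\le\ln\Big(1+\frac{4H^2}{\rho^2k^2}\Big)+\frac{32Hd}{d^2+4\rho^2k^2}.
\]
The right side decreases in $k$, and its integral over $0<k<\infty$ is at most
$10\pi H/\rho$. This bounds the sum over $j\ne j_0$. On the circle of radius $t$ about
$\lambda_{j_0}$ we have $\ln(1/|\beta|)\le(2H/|t-d|)^{1/2}$. The average of this over
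$[\rho/2,\rho]$ is at most $C(H/\rho)^{1/2}\le CH/\rho$.
\end{proof}

\subsection{The sharp bound}

\begin{theorem}\label{main}
Fix $q\ge2$. There are $c,C>0$ and $n_0$, depending only on $q$, such that for all
$n\ge n_0$, all integers $r\ge0$ and all $0<\eps\le n^{-q-1}$,
\[
c\Big(\frac N{\ln N}\Big)^q\le\kappa(n,r,\eps)\le C\Big(\frac N{\ln N}\Big)^q,\qquad
N=2+\frac{n}{1+r/\ln(1/\eps)} .
\]
The upper bound is achieved by a triple that also satisfies \eqref{strong}.
\end{theorem}

\begin{proof}
Put $R=1+r/\ln(1/\eps)$ and $\psi(a)=a/\ln(1/a)$. The function $\psi$ increases from $0$
to $\infty$ on $(0,1)$. If $a\le1/e$ and $1/\psi(a)\asymp N$, then $1/a\asymp N/\ln N$.

\textbf{Step 1}: the upper bound. If $R\le\max\{2,2qC_1\}$, then $N\asymp n$. We use the
exact diagonalization given by \eqref{XY}, for which Lemma~\ref{carl} and \eqref{loc}
give $\|X\|\|Y\|\le C(n/\ln n)^q$. Otherwise define $a$ by
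$\psi(a)=\min\{R/(2C_1n),\psi(a_0)\}$. Then $n\psi(a)\ge q$ and $1/\psi(a)\asymp N$.
Theorem~\ref{upper} applies, and it uses at most $\frac12R\ln(1/\eps)\le r$ extra shifts.

\textbf{Step 2}: a group of eigenvalues. For the lower bound, let $(X,D,Y)$ be any
$\eps$-diagonalization with $M\le n+r$. Define $a$ by $\psi(a)=KR/n$ and put
$\ell=\ln(1/a)$, so that $na=KR\ell$. The constant $K\ge4q$ is fixed in Step~3. Let
$a_1>0$ be a sufficiently small constant depending only on $q$. If $a>a_1$, then $N$ is
bounded in terms of $K$ and $q$, and it is enough to observe that
\[
\|X\|\|Y\|\ge\|X(D+I)^{-1}Y\|\ge\|(\cB+I)^{-1}\|-\eps\ge(1+\|\cB\|)^{-1}-\eps\ge c .
\]
Assume from now on that $a\le a_1$. Then $a\ge1/n$ and $\ell\le\ln n$. Until $K$ is fixed,
all constants are independent of it.

Let $\mathcal I=\{j\in\mathcal J:2a\le\pi j/\nu\le3a\}$, so that
$|\mathcal I|\ge na/4\ge\ell$. For $j\in\mathcal I$, \eqref{loc} gives $a\le\phi_j\le4a$,
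and hence $\sigma_j\le q\ell/n\le a$. Thus $|s_j|\asymp a$, and \eqref{loc} gives
\begin{equation}\label{group}
e^{2n\sigma_j}\asymp a^{-q},\qquad \frac{\ell}{2n}\le\sigma_j\le\frac{q\ell}n .
\end{equation}
On the rectangle $\Omega=\{0<\sigma<2a,\ a/2<\phi<5a\}$ we have $|h'|\le Cn$ and
$|\cosh s-1|\le\frac12$. The second bound implies
$\frac12|s-s'|\le|\sinh s-\sinh s'|\le\frac32|s-s'|$ on $\Omega$. Since
$h(s_j)-h(s_k)=\ii\pi(j-k)$, we obtain $|\lambda_j-\lambda_k|\ge c|j-k|/n$ for
$j,k\in\mathcal I$.

Let $\rho=\rho_0/n$ with a small constant $\rho_0$. Then Lemma~\ref{circles} applies with
$H=C\ell/n$. The disc $|\lambda-\lambda_j|\le\rho$ lies in the image of the disc
$|s-s_j|\le3\rho$, which is contained in $\Omega$ and on which $2|h(s)-h(s_j)|\le1$. In
particular it contains no other eigenvalue. If $|\lambda-\lambda_j|\ge\rho/2$ in this
disc, then $|h(s)-h(s_j)|\ge c$ by \eqref{hprime}, so
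$|\Theta(s)-1|=|e^{2(h(s)-h(s_j))}-1|\ge c$. By \eqref{three} and \eqref{group},
\begin{equation}\label{bB}
|b_{\cB}(\lambda)|\ge ca^q\qquad\text{for }\rho/2\le|\lambda-\lambda_j|\le\rho,\quad
j\in\mathcal I .
\end{equation}

\textbf{Step 3}: recovering the projectors. Take $\beta$ from Lemma~\ref{factor}, and let
$\gamma_j$ be the circles given by Lemma~\ref{circles}. Then
\[
\sum_{j\in\mathcal I}\max_{\gamma_j}\ln\frac1{|\beta|}\le Cr\ell\le CR\ell\ln\frac1\eps
\le\frac{C_2}{K}\,|\mathcal I|\ln\frac1\eps .
\]
Put $\eta=1/(2q+2)$ and fix $K=\max\{4q,2C_2/\eta\}$. Call $j\in\mathcal I$ good if
$|\beta|\ge\eps^\eta$ on $\gamma_j$. At least half of the indices in $\mathcal I$ are
good. The assumption on $\eps$ gives $\eps^{1-\eta}\le n^{-q-1/2}\le n^{-1/2}a^q$. By
\eqref{three} and \eqref{bB}, on a good circle we therefore have
\[
|b_D|\ge ca^q\eps^\eta-C\eps\ge ca^q\eps^\eta,\qquad
\|E\|\le C\eps^{1-\eta}a^{-2q}\le Cn^{-1/2}a^{-q}.
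\]
In particular no shift lies on $\gamma_j$. Let $\Pi_j$ be the diagonal matrix with entry
$1$ for the shifts inside $\gamma_j$ and $0$ for the others. Integrating $E$ over
$\gamma_j$ gives $\|P_j-X\Pi_jY\|\le Cn^{-3/2}a^{-q}$. The discs are disjoint. Hence, for
any set $\mathcal G$ of good indices and any numbers $\theta_j$ with $|\theta_j|=1$,
\begin{equation}\label{signs}
\Big\|\sum_{j\in\mathcal G}\theta_jP_j\Big\|\le\|X\|\|Y\|+Cn^{-1/2}a^{-q}.
\end{equation}

\textbf{Step 4}: test vectors. Split $\mathcal I$ into at most $2|\mathcal I|/\ell$ blocks
of at most $\lceil\ell\rceil$ consecutive indices. Some block contains a set $\mathcal G$
of at least $\ell/4$ good indices. Fix $j_0\in\mathcal G$. By \eqref{hprime},
$|\phi_j-\phi_{j_0}|\le\pi\ell/\nu$ for $j\in\mathcal G$. Put
$n_1=\lfloor\nu/(\pi\ell)\rfloor\asymp n/\ell$ and define
\[
x_k=\begin{cases}e^{-\ii k\phi_{j_0}},& n-q-n_1<k\le n-q,\\ 0,&\text{otherwise},\end{cases}
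\qquad x'_k=(-1)^{k-1}x_k .
\]
Then $\|x\|\|x'\|=n_1$, and $w(s)^\top x'=v(s)^\top x$ by Lemma~\ref{proj}.

Let $j\in\mathcal G$. The $n_1$ nonzero numbers $x_ke^{ks_j}$ have arguments in an
interval of length at most $1$. By \eqref{group}, each has modulus at least $ca^{-q/2}$,
because $(n_1+q)\sigma_j\le C$. Also $|e^{-ks_j}|\le1$. Therefore
\[
|v(s_j)^\top x|\ge n_1(ca^{-q/2}-1)\ge cn_1a^{-q/2}.
\]
With \eqref{Pj} and $|h'(s_j)|\le Cn$ this gives $|x^\top P_jx'|\ge cn_1^2a^{-q}/n$.
Choose $\theta_j$ so that each $\theta_jx^\top P_jx'$ is positive. Then
\[
\Big\|\sum_{j\in\mathcal G}\theta_jP_j\Big\|\ge\frac1{n_1}\cdot\frac\ell4\cdot
\frac{cn_1^2a^{-q}}{n}\ge ca^{-q}.
\]
For large $n$, \eqref{signs} now yields $\|X\|\|Y\|\ge ca^{-q}$. Since $a\le a_1$, we have
$1/\psi(a)=n/(KR)\asymp N$, and the lower bound follows.
\end{proof}

The proof gives the lower bound for the possibly smaller quantity
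$\max_{|\theta_i|\le1}\|X\diag(\theta_i)Y\|$. This quantity is unchanged by rescaling the
columns of $X$ against the rows of $Y$, and it measures directly how the transforms
magnify independent perturbations of the $M$ scalar solves.

\section{Conclusions}\label{sec5}

For the scheme of \cite{ZZS}, the condition number of the eigenvector matrix is
asymptotic to a constant times $(n/\ln n)^3$. This growth comes from using exactly, or
almost exactly, $n$ shifted systems. For tolerances $\eps\le n^{-4}$, Theorem~\ref{main}
gives the optimal conditioning for every larger number of systems, up to constant factors.
When $\eps$ is a fixed power of $n$, about $n/\ln n$ extra systems make the conditioning
polylogarithmic, and order $n\ln n$ systems are necessary and sufficient to make it
bounded. These results are asymptotic and concern algorithms of the form \eqref{alg}. We
have not optimized the constants, analyzed the floating-point computation of the nodes and
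weights, or carried out numerical experiments.

\end{document}
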